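\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lfdr}{\mbox{$\ell$FDR}}
\newcommand{\kerfdr}{\texttt{kerfdr}}
\newcommand{\msl}{\texttt{msl}}
\newcommand{\eps}{\varepsilon}

\title{Iterative estimators of the alternative density where this density
vanishes. A white noise limit and a transition at bandwidth $n^{-2/5}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a mixture of $p$-values with a uniform null component and a
nonparametric alternative density $f$ that vanishes on an interval, as is often
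assumed for identifiability. We ask what the two iterative kernel estimators of
$f$, \kerfdr\ and maximum smoothed likelihood (\msl), return on that interval.
The answer changes when the bandwidth $h$ is of order $n^{-2/5}$. Up to this
order, both estimators have size $(nh)^{-2/3}$, instead of the $(nh)^{-1/2}$ of a
linear kernel estimator. After rescaling, each converges to a non-Gaussian
stationary process: the unique positive solution of a Fisher--KPP equation
(\kerfdr) or of a Gross--Pitaevskii equation (\msl) in a white noise potential.
For larger bandwidths, including the usual $n^{-1/5}$, the procedures separate.
The first settles on a constant floor of order $h$, while the second is
exponentially small in $h^{-1/2}$. We identify the constants in all these limits.
As a consequence, \kerfdr\ attributes at least of the order of $n^{3/5}$ false
null hypotheses to a region that contains none, whereas for \msl\ this number
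falls from $n^{3/5}$ to $o(1)$ across the transition.
\end{abstract}

\noindent{\it Key words and phrases: Anderson Hamiltonian; kernel estimation;
local false discovery rate; maximum smoothed likelihood; nonstandard asymptotics;
semiparametric mixture model.}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent $p$-values with common density
\begin{equation}\label{eq:model}
g(x)=\theta+(1-\theta)f(x),\qquad x\in[0,1].
\end{equation}
A fraction $\theta\in(0,1)$ of them come from true null hypotheses and the others
follow an unknown density $f$. The local false discovery rate of \cite{Efron},
$\lfdr(x)=\theta/g(x)$, is estimated by plugging in estimators of $\theta$ and
$f$. A standard way to make these parameters identifiable is to assume that $f$
vanishes on an interval $[a,1]$ \citep{CR,Chagny}. This assumption also allows
$\theta$ to be estimated at the parametric rate \citep{NMb}.

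Given an estimator of $\theta$, two iterative kernel procedures are available for
$f$. The \kerfdr\ algorithm \citep{Robin,Guedj} alternates between computing
posterior probabilities and smoothing the sample with these probabilities as
weights. The \msl\ algorithm of \cite{NMa}, built on ideas of \cite{Eggermont}
and \cite{Levine}, inserts a second, nonlinear smoothing step and thereby
increases a smoothed likelihood. \cite{NMa} found similar errors for the two in
simulations, with a slight advantage for \msl. Their rate of convergence concerns
a third, non-iterative estimator, proposed as a tractable substitute for \kerfdr.

Later work has gone in two directions. Risk bounds have been obtained for other
non-iterative estimators: \cite{Chagny} attain the usual pointwise rate
adaptively, up to a logarithm, and \cite{PS} use isotonic methods. For smoothed
likelihoods, \cite{Shen} prove the convergence of an algorithm for a mixture with
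one known component. In a different model, with known mixing proportions that
vary between observations, \cite{Yu} prove a global $\mathbb L_1$ rate. To our
knowledge, no limit distribution is known for \kerfdr\ or \msl.

In this article we ask what these two estimators do on the interval where $f=0$.
There the observations are still plentiful, and a linear estimator of $f$ has
Gaussian fluctuations of order $(nh)^{-1/2}$. This differs from ordinary density
estimation, where faster rates at zeros come from the lack of observations
\citep{PR}. For the iterative estimators, on the other hand, the zero set is
where the iteration stops being a contraction, so that it cannot be analysed by
linearisation. Each chance excess of $p$-values reinforces itself, and smoothing
opposes this growth.

We determine the outcome for every bandwidth $h=\alpha n^{-\beta}$, $0<\beta<1$.
For $\beta\ge2/5$, the rescaled estimators converge to the solution of a
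nonlinear equation driven by the Anderson Hamiltonian, that is, a second
derivative plus a white noise potential \citep{FN}. For $\beta<2/5$, the
behaviour on the whole interval is decided by layers of width $h$ at the ends of
$[0,1]$, which act in opposite directions for the two algorithms.

The proofs borrow several ideas from elliptic equations. We use the monotonicity
of the iteration as \cite{BS} do for numerical schemes. We remove the noise with
a perturbed test function \citep{Evans}, in the exponential form of \cite{HL}.
The local bounds use barriers in the manner of \cite{Keller} and \cite{Osserman},
and the limit is identified by squeezing, as in \cite{DM}. A version of our
limiting equation with an added confining potential is studied by
\cite{Mackowiak}.

Section~\ref{sec:algo} recalls the procedures and writes them as one equation.
Section~\ref{sec:results} states the results, and Section~\ref{sec:lfdr} applies
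them to local false discovery rates. Proofs are in Section~\ref{sec:proofs},
except for four technical lemmas which are proved in Appendix~\ref{sec:app}.

\section{The iterative procedures}\label{sec:algo}

\subsection{Two algorithms}
Let $\hat\theta_n$ be a preliminary estimator of $\theta$, let $K$ be a kernel and
put $K_{i,h}(x)=h^{-1}K((x-X_i)/h)$. We take both algorithms as defined in
\cite{NMa}. From positive initial weights $\hat\omega_i^{(0)}$, they iterate
\begin{equation}\label{eq:algo}
\hat f^{(j)}=\frac{\sum_i\hat\omega_i^{(j-1)}\tilde K_{i,h}}{\sum_i\hat\omega_i^{(j-1)}},
\qquad
\hat\omega_i^{(j)}=\frac{(1-\hat\theta_n)\mathcal M_i\hat f^{(j)}}
{\hat\theta_n+(1-\hat\theta_n)\mathcal M_i\hat f^{(j)}}.
\end{equation}
We label them by the number $\kappa$ of smoothing steps in one iteration.

\paragraph*{The \kerfdr\ algorithm ($\kappa=1$).}
Here $\tilde K_{i,h}=K_{i,h}$ and $\mathcal M_if=f(X_i)$.

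\paragraph*{The \msl\ algorithm ($\kappa=2$).}
Here $\tilde K_{i,h}=K_{i,h}/\int_0^1K_{i,h}$ and
$\mathcal M_if=\exp\int_0^1\tilde K_{i,h}\log f$.

\subsection{A common fixed point equation}
We measure lengths in bandwidths. Let $L=1/h$, $\tau(s)=s/(1+s)$, and on $[0,L]$
\[
\nu=\frac1{\theta nh}\sum_{i=1}^n\boldsymbol\delta_{X_i/h},\quad
k(z)=\int_0^LK(y-z)dy,\quad
Pv(z)=\frac1{k(z)}\int_0^LK(y-z)v(y)dy .
\]
The measure $\nu$ has mean density $\gamma(y)=g(hy)/\theta\ge1$. For a positive
function $u$, let $Mu=u$ if $\kappa=1$ and $Mu=\exp(P\log u)$ if $\kappa=2$, and set
\[
Tu(y)=\int\frac{K(y-z)}{k(z)^{\kappa-1}}\,\tau(Mu(z))\,\nu(dz).
\]
A positive function $\hat f$ is a fixed point of \eqref{eq:algo} if and only if
the odds $u(y)=(1-\hat\theta_n)\hat f(hy)/\hat\theta_n$ satisfy, for some $t>0$,
\begin{equation}\label{eq:fix}
tu=Tu\qquad\text{and}\qquad
h\int\tau(Mu)\,d\nu=t\,\frac{1-\hat\theta_n}{\hat\theta_n}.
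\end{equation}

The following heuristic explains the scales below. Without noise or smoothing,
the first equation gives $tu=(\gamma-t)_+$. Thus $t$ is a threshold, which the
algorithm selects through the second equation. It is close to $1$, the value of
$\gamma$ on the zero set. For a bump of $u$ of width $\ell$, smoothing costs
$\ell^{-2}$ per iteration, while a chance excess of data brings $(nh\ell)^{-1/2}$.
These balance at $\ell=(nh)^{1/3}$, and we therefore put
\[
\delta=(\theta nh)^{-1/3},\qquad\eps=\delta^2=(\theta nh)^{-2/3}.
\]

\section{Asymptotic properties on the zero set}\label{sec:results}

The following assumptions hold throughout.

\paragraph*{(A1)} The kernel $K$ is an even Lipschitz probability density,
positive exactly on $(-1,1)$, and $K'$ has bounded variation. We write
$\sigma^2=\int z^2K(z)dz$.
\paragraph*{(B1)} $f(x)=(a-x)_+^p\,f_0(x)$, where $0<a<1$, $p>0$ and $f_0$ is
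positive and $C^2$ on $[0,a]$.
\paragraph*{(B2)} $\hat\theta_n-\theta=o_\pr(n^{-2/5})$.
\paragraph*{(C1)} $h=\alpha n^{-\beta}$ with $\alpha>0$ and $0<\beta<1$.

\bigskip
The triangular and Epanechnikov kernels satisfy (A1). The estimator of
\cite{Storey} with a fixed cutoff in $[a,1)$ satisfies (B2), and \cite{NMb} give
$\sqrt n$-consistent estimators that do not require the value of $a$. No sample
splitting is needed.

\subsection{The estimators and two limiting objects}
We first make sure that the estimators are well defined. For \kerfdr, a result of
this type is due to \cite{Robin}.

\begin{prop}\label{prop:algo}
With probability tending to one, the iterates \eqref{eq:algo} converge uniformly
on $[0,1]$ to a positive function $\hat f_n$ that does not depend on the initial
weights.
\end{prop}

Let $B$ be a standard two-sided Brownian motion and $\mu\in\R$. Consider
\begin{equation}\label{eq:limit}
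\frac{\kappa^2\sigma^2}2\,\psi''+(B'-\mu)\psi=\psi^{1+\kappa}\qquad\text{on }\R,
\end{equation}
in the sense of distributions, with $\psi\in C^1$ and $B'\psi=(B\psi)'-B\psi'$.
This is a stationary Fisher--KPP equation for $\kappa=1$ and a Gross--Pitaevskii
equation for $\kappa=2$. No condition is imposed at infinity.

\begin{prop}\label{prop:limit}
For each $\mu$, Equation~\eqref{eq:limit} has almost surely exactly one positive
solution $\psi$. The process $U_\mu=\psi^\kappa$ is stationary, and $U_\mu(0)$ is
nondegenerate with finite moments of all orders. If $\mu_j\to\mu$ monotonically,
then $U_{\mu_j}\to U_\mu$ locally uniformly, almost surely. The function
$m_\kappa(\mu)=\esp U_\mu(0)$ is positive, continuous and nonincreasing.
\end{prop}

The second object describes the ends of $[0,1]$. For $\lambda\ge1$, let $T_\lambda$
be the operator $T$ with $L=\infty$ and $\nu(dz)=\lambda\,dz$. A \emph{profile at
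level $\lambda$} is a positive continuous solution of $w=T_\lambda w$ on
$[0,\infty)$ such that $w(y)=\lambda-1+O(y^{-2})$. Let $\lambda_0=g(0)/\theta>1$.

\begin{prop}\label{prop:layer}
There is exactly one profile $w_0$ at level $\lambda_0$. At level $1$, there is
exactly one profile $w_1$ if $\kappa=2$, and none if $\kappa=1$, in which case we
put $w_1=0$. The constants
\[
b_\kappa=\int_0^\infty\{\lambda_0\tau(Mw_0)-\lambda_0+1\}+\int_0^\infty\tau(Mw_1)
\]
satisfy $b_1<0<b_2$.
\end{prop}

In words, \kerfdr\ loses weight at the boundary and \msl\ gains some. From now on,
$\Theta=a+(1-\theta)/\theta$ and $\mathcal K$ is any compact subinterval of $(a,1)$.

\subsection{Small bandwidths}

\begin{thm}\label{thm:small}
Let $\beta\ge2/5$ and $c_\star=\lim h/\eps$, which is $\theta^{2/3}\alpha^{5/3}$ if
$\beta=2/5$ and $0$ otherwise. Let $\mu^\star$ be the unique root of
\begin{equation}\label{eq:root}
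\Theta\mu=(1-a)\,m_\kappa(\mu)+c_\star b_\kappa .
\end{equation}
For each $x\in(a,1)$,
\[
\Big\{(\theta nh)^{2/3}\,\hat f_n\big(x+s\,h(\theta nh)^{1/3}\big)\Big\}_{s\in\R}
\ \xrightarrow[n\to\infty]{d}\
\Big\{\frac\theta{1-\theta}\,U_{\mu^\star}(s)\Big\}_{s\in\R}
\]
for locally uniform convergence. This holds jointly at finitely many distinct
points $x$, with independent limits. Moreover,
$\sup_{\mathcal K}\hat f_n=O_\pr\big((\log n/(nh))^{2/3}\big)$.
\end{thm}

Thus the iteration widens its own window by a factor $(nh)^{1/3}$ on the zero set.
When $\beta>2/5$, the limit depends on $K$ only through $\sigma^2$ and on $f$ only
through $a$. The statement concerns a fixed $f$, so it does not conflict with
minimax bounds.

\subsection{Large bandwidths}

\begin{thm}\label{thm:large}
Let $\beta<2/5$. The following convergences hold in probability.
\begin{itemize}
\item[i)] For \kerfdr, uniformly in $x\in\mathcal K$,
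\[
\frac{\hat f_n(x)}h\longrightarrow\frac{\theta^2|b_1|}{1-\theta}>0 .
\]
\item[ii)] For \msl, uniformly in $x\in[a,1]$,
\[
\sqrt h\,\log\hat f_n(x)\longrightarrow
-\sqrt{\frac{2b_2}{\sigma^2\Theta}}\;\min(x-a,\,1-x).
\]
\end{itemize}
\end{thm}

At the rule-of-thumb bandwidth $h\asymp n^{-1/5}$, the error of a linear kernel
estimator on $\mathcal K$ is of order $n^{-2/5}$. That of \kerfdr\ is of order
$n^{-1/5}$, and that of \msl\ is $\exp\{-(c(x)+o_\pr(1))n^{1/10}\}$ with $c(x)>0$.

\begin{rem}
The distance to $1$ appears in ii) because \msl\ creates a spurious bump there.
For every $\beta$, the proofs give $\hat f_n(1)\to\theta w_1(0)/(1-\theta)>0$,
although $f=0$ near $1$; see \eqref{eq:layercv}. The constants $b_\kappa$ reflect
the way in which \eqref{eq:algo} treats the boundary. Variants that reflect or
transform the $p$-values are not covered here.
\end{rem}

\section{Application to local false discovery rates}\label{sec:lfdr}

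Let $\widehat\lfdr=\hat\theta_n/\{\hat\theta_n+(1-\hat\theta_n)\hat f_n\}$. The
estimated number of false null hypotheses with $p$-value in $\mathcal K$ is
\[
\hat N=\sum_{i:X_i\in\mathcal K}\{1-\widehat\lfdr(X_i)\}.
\]
The true number is almost surely zero.

\begin{cor}\label{cor}
The following convergences hold in probability. If $\beta\ge2/5$, then for both
algorithms
\[
n^{-1/3}h^{2/3}\,\hat N\to\theta^{1/3}|\mathcal K|\,m_\kappa(\mu^\star).
\]
If $\beta<2/5$, then $\hat N/(nh)\to\theta^2|\mathcal K||b_1|$ for \kerfdr, while
$n^j\hat N\to0$ for every $j$ for \msl.
\end{cor}

The best order available to \kerfdr\ is therefore $n^{3/5}$, attained at
$\beta=2/5$. Above that bandwidth, \msl\ behaves like a thresholding rule,
although no threshold was supplied to it. These statements are asymptotic, and we
make no claim about the sample size at which they become visible.

\section{Proofs}\label{sec:proofs}

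We first study $tu=Tu$ for a given threshold $t$, and then locate the random
threshold by monotonicity. We use the notation
\[
r=h+\eps,\quad\zeta=\delta^{3/2}\sqrt{\log n},\quad y_a=a/h,\quad
A=\kappa\sigma^2/2,\quad t=1+\Delta,\quad q=\gamma-t .
\]
We always assume $|\Delta|\le C_*r$, with $C_*$ fixed but arbitrary, and $n$ large.
The positive constants $c,C$ may change from line to line and depend on
$\theta,f,K,\alpha,\beta,C_*$. Note that $h$, $\delta$ and $\zeta/\delta$ are at
most $n^{-c}$, and that $r\ge cn^{-2/5}$.

\subsection{Local estimates}
Let $\eta=\nu-\gamma\,dy$, extended by zero outside $[0,L]$. For $\rho>0$, define
\[
G_\rho=\sum_{j\ge0}(1+\rho)^{-j-1}K^{*(\kappa j+1)},\qquad\chi_\rho=G_\rho*\eta .
\]
Then $\int G_\rho=1/\rho$, and the \emph{corrector} $\chi_\rho$ satisfies
\begin{equation}\label{eq:corr}
K^{*\kappa}*\chi_\rho-\chi_\rho=\rho\chi_\rho-K*\eta .
\end{equation}
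Let $\Gamma(s)=e^{-|s|/\sqrt A}/(2\sqrt A)$ be the kernel of $(1-A\partial^2)^{-1}$
and $\Gamma_\eps(y)=\delta^{-1}\Gamma(\delta y)$. The next two lemmas are proved
in Appendices~\ref{app:noise} and~\ref{app:harnack}.

\begin{lem}\label{lem:noise}
There are events $\Omega_n$ with $\pr(\Omega_n)\to1$ on which:
\begin{itemize}
\item[i)] $|\eta(J)|\le C\zeta$ for every interval $J$ of length at most $4$;
\item[ii)] $\|\chi_\rho\|_\infty\le C\zeta\rho^{-3/4}$ and
$\|\chi_\rho'\|_\infty\le C\zeta\rho^{-1/4}$ for all $\rho\in[\eps,\|\gamma\|_\infty]$;
\item[iii)] $\chi_\eps-\Gamma_\eps*\eta$ and its derivative are bounded by $C\zeta$.
\end{itemize}
\end{lem}

We work on $\Omega_n$ from now on, with $\rho$ in the range of ii). In particular,
$\|\chi_\rho'\|_\infty\le1$. By i) and integration by parts,
$|\int_JH\,d\eta|\le C\zeta(\sup_J|H|+\sup_J|H'|)$ when $|J|\le4$.

\begin{lem}\label{lem:harnack}
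If $u$ is positive and continuous and $tu=Tu+\iota$ for a constant
$\iota\in[0,1]$, then $u\le C$ and $|(\log u)'|\le C$ on $[0,L]$.
\end{lem}

The following lemma is the main tool. Let $u$ be a positive solution of $tu=Tu$.
Let $J=[y-2,y+2]\subset[0,L]$, and let $\|\cdot\|$ be the supremum norm on $J$.
Take $\chi=\chi_\rho$ and $\varphi,\tilde\gamma\in C^2(J)$ with
$\|\varphi'\|\le C_1$ and $1\le\tilde\gamma\le\|\gamma\|_\infty$. We call $y$ an
\emph{upper contact} if it maximises $\log u-\chi-\varphi$ on $J$ and
$\tilde\gamma\ge\gamma$ on $J$. We call it a \emph{lower contact} if it minimises
this function and $\tilde\gamma\le\gamma$. Put
\begin{align*}
R&=t(1+u(y))-\tilde\gamma(y)-\rho\chi(y), &
E&=\|\varphi''\|+\|\chi'\|^2+\zeta^2+\zeta r,\\
D(z)&=\log M(e^{\varphi+\chi})(y+z)-(\varphi+\chi)(y), &
\mathcal D\varphi&=K^{*\kappa}*\varphi(y)-\varphi(y).
\end{align*}

\begin{lem}\label{lem:contact}
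With constants $c,C,u_*>0$ that depend on $\varphi$ only through $C_1$:
\begin{itemize}
\item[i)] At an upper contact,
$R\le C(E+\|\varphi'\|^2+\|\tilde\gamma'\|^2+\|\tilde\gamma''\|)$. At a lower
contact, the same bound holds for $-R$.
\item[ii)] At a lower contact with $\tilde\gamma$ constant and $u(y)\le u_*$, we
have $R\ge c\varphi'(y)^2-CE$.
\item[iii)] Suppose that $\tilde\gamma=1$ and $u(y)+\|\varphi'\|^2+E=O(r)$. Then
$R\le\mathcal D\varphi+\frac12\int KD^2+o(r)$ at an upper contact, and the reverse
inequality holds at a lower contact.
\end{itemize}
The statements on lower contacts also hold for the functions $u$ of
Lemma~\ref{lem:harnack}.
\end{lem}

\begin{proof}
Write $u$ for $u(y)$ and
\[
F(d)=\frac{(1+u)e^d}{1+ue^d}=1+\frac d{1+u}+\Phi(d).
\]
At an upper contact, $Mu(y+z)\le ue^{D(z)}$ for $|z|\le1$. Hence
\[
t(1+u)\le\int K(z)F(D(z))\{\tilde\gamma(y+z)dz+\eta(y+dz)\}.
\]
At a lower contact the reverse inequality holds, and it only requires $tu\ge Tu$.
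On $[-1,1]$ we have $|D|,|D'|\le2\Lambda$, where $\Lambda=\|\varphi'\|+\|\chi'\|$.
Since $K$ is even, the right-hand side equals
\[
\tilde\gamma(y)+K*\eta(y)+\tilde\gamma(y)\int K\{F(D)-1\}
+O\big(\|\tilde\gamma''\|+(\zeta+\|\tilde\gamma'\|)\Lambda\big).
\]
By \eqref{eq:corr}, $\int KD=\mathcal D\varphi+\rho\chi(y)-K*\eta(y)$. Moreover,
$\rho\chi$ and $K*\eta$ are $O(\zeta)$, and
$|\tilde\gamma(y)-1-u|\le|R|+C\zeta+Cr$. So the noise $K*\eta$ cancels to first
order, and
\begin{equation}\label{eq:master}
R\ \lessgtr\ \frac{\tilde\gamma(y)}{1+u}\mathcal D\varphi
+\tilde\gamma(y)\int K\Phi(D)
+O\big(\|\tilde\gamma''\|+(\zeta+\|\tilde\gamma'\|)\Lambda
+\zeta(|R|+\zeta+r)\big),
\end{equation}
with $\le$ at an upper contact and $\ge$ at a lower one. The term $\zeta|R|$ is
absorbed in the left-hand side. Part i) follows from
$|\mathcal D\varphi|\le C\|\varphi''\|$ and $|\Phi(D)|\le C\Lambda^2$.

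We have $F''(d)=(1+u)e^d(1-ue^d)/(1+ue^d)^3$. Thus $\Phi(D)\ge cD^2$ when
$u\le u_*=e^{-2C_1-2}/2$. The squared oscillation of $\varphi'$ on $J$ is at most
$8C_1\|\varphi''\|$, so that $\int KD^2\ge\sigma^2\varphi'(y)^2/2-CE$ and
$\Lambda^2\le C\varphi'(y)^2+CE$. Young's inequality for $\zeta\Lambda$ now gives
ii). In iii), $\Phi(D)=(\frac12+o(1))D^2$ and
$\zeta\Lambda=O(\zeta\sqrt r)=o(r)$.
\end{proof}

In Appendix~\ref{app:apriori} we deduce bounds on $u$ that involve only a window
around the point of interest.

\begin{lem}\label{lem:apriori}
Let $u>0$ solve $tu=Tu$. Let $I=[y_0-\ell,y_0+\ell]\subset[0,L]$ with
$1\le\ell\le1/\delta$. Put $\chi=\chi_{\ell^{-2}}$ and
$Q=\sup_I|\chi|+\ell\sup_I|\chi'|$, so that $Q\le C\zeta\ell^{3/2}$. Then
\begin{equation}\label{eq:up}
tu(y_0)\le e^{2Q}\big\{\sup\nolimits_Iq_++C(1+Q^2)\ell^{-2}+C\zeta r\big\}.
\end{equation}
If $\ell\le\zeta^{-2/3}$, then also
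\begin{equation}\label{eq:low}
tu(y_0)\ge e^{-2Q}\big\{\inf\nolimits_Iq-C\ell^{-2}-C\zeta r\big\},
\end{equation}
and this lower bound holds for all the functions $u$ of Lemma~\ref{lem:harnack}.
\end{lem}

\begin{lem}\label{lem:exist}
The equation $tu=Tu$ has a unique positive continuous solution $u_t$. It is
continuous and nonincreasing in $t$.
\end{lem}

\begin{proof}
The operator $T$ preserves order, and $T(sw)<sTw$ for $s>1$. Suppose that
$tu\le Tu$ and $tw\ge Tw$. If $s=\max u/w>1$, then $tu\le T(sw)<stw$ everywhere,
which is absurd. Hence $u\le w$. This gives uniqueness and monotonicity.

For $\iota\in(0,1]$, monotone iteration from a large constant yields a solution of
$tu=Tu+\iota$. By \eqref{eq:low} with $y_0=y_a/2$ and $\ell$ a large constant,
$u(y_0)\ge c$. Lemma~\ref{lem:harnack} and the Arzel\`a--Ascoli theorem, applied
to $\log u$, allow us to let $\iota\to0$. The same compactness and uniqueness give
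continuity in $t$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:limit} and~\ref{prop:layer}}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Let $V=\Gamma'*B=\int\Gamma(\cdot-s)dB(s)$. This is a stationary Gaussian process
of class $C^1$, and $AV'+B=\Gamma*B$. With $\psi^\kappa=e^{v+V}$,
Equation~\eqref{eq:limit} is equivalent to the classical equation
\begin{equation}\label{eq:ode}
Av''+\frac{\sigma^2}2(v'+V')^2+V-\mu=e^{v+V},\qquad v\in C^2.
\end{equation}
The difference of two solutions has no positive interior maximum, so solutions
obey the comparison principle. Evaluating \eqref{eq:ode} at a maximum point of
$v(s)+2\log(1-(s-s_0)^2)$ gives
\begin{equation}\label{eq:KO}
e^{v+V}(s_0)\le Ce^{2Q}(1+|\mu|+Q^2),\qquad Q=\sup_{|s-s_0|\le1}(|V|+|V'|),
\end{equation}
and similar bounds hold on shorter windows.

For $\Psi=e^{v/\kappa}$, Equation~\eqref{eq:ode} is the logistic equation
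\[
\mathcal L\Psi-\mu\Psi=e^V\Psi^{1+\kappa},\qquad
\mathcal L\Psi=\frac{\sigma^2}2(\kappa^2\Psi''+2\kappa V'\Psi'+V'^2\Psi)+V\Psi .
\]
Its coefficients are continuous, and large constants are supersolutions. The
method of sub- and supersolutions thus gives a solution $\overline v_{S,j}$ of
\eqref{eq:ode} on $[-S,S]$ with boundary values $j$. If the top Dirichlet
eigenvalue of $\mathcal L$ on $[-S,S]$ exceeds $\mu$, a small multiple of the
eigenfunction is a subsolution. We then also get a solution $\underline v_S$ on
$(-S,S)$ that tends to $-\infty$ at both ends.

This condition holds almost surely for large $S$. Indeed, $\mathcal L$ is
symmetric for the weight $e^{2V/\kappa}$. If $\varphi\in C_c^\infty$ and
$\int\varphi^2=1$, the Rayleigh quotient of $e^{-V/\kappa}\varphi$ is
$-\kappa A\int\varphi'^2+\int\varphi^2dB$. Disjoint translates of $\varphi$ give
independent Gaussian values with the same law, and these are unbounded.

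By comparison, $\underline v_S$ lies below every solution defined on a larger
interval, and $\overline v_S=\lim_{j\to\infty}\overline v_{S,j}$ lies above it.
The latter is finite on $(-S,S)$ by the local bounds. Hence
$\underline v_S\uparrow v_1$ and $\overline v_S\downarrow v_2$ as $S\to\infty$.
Locally bounded families of solutions $\Psi$ are locally compact in $C^2$, so all
these limits are locally uniform and solve \eqref{eq:ode}. Thus $v_1$ and $v_2$
are the smallest and the largest solution on $\R$. This description commutes with
translations, so $(v_1,v_2,V)$ is stationary.

Let $\psi_i=e^{(v_i+V)/\kappa}$ and $Z=\psi_1\psi_2(v_2-v_1)'$. From \eqref{eq:ode},
\[
AZ'=\psi_1\psi_2(\psi_2^\kappa-\psi_1^\kappa)\ge0 .
\]
A stationary nondecreasing process is constant. Therefore $v_1=v_2$, which proves
uniqueness and stationarity. The moments are finite by \eqref{eq:KO}, since $Q$
has Gaussian tails. If $U_\mu(0)$ were degenerate, $\psi$ would be constant, which
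\eqref{eq:limit} forbids. By comparison, $\overline v_{S,j}$ is nonincreasing in
$\mu$, and so is $U_\mu$. A monotone limit of the $U_{\mu_j}$ yields a positive
solution for $\mu$, hence equals $U_\mu$. Dominated convergence gives the
continuity of $m_\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:layer}]
We prove at the same time that, along any sequence of samples in $\Omega_n$ and of
admissible thresholds,
\begin{equation}\label{eq:layercv}
u_t(y)\to w_0(y),\qquad u_t(L-y)\to w_1(y)\qquad\text{locally uniformly in }y\ge0.
\end{equation}
Lemma~\ref{lem:apriori} with $\ell=y$ gives
\begin{equation}\label{eq:layerdom}
|tu_t(y)-q(y)|+u_t(L-y)\le Cy^{-2}+n^{-c},\qquad1\le y\le\log^3n .
\end{equation}
By Lemma~\ref{lem:harnack}, both sequences in \eqref{eq:layercv} are relatively
compact, and each limit point is either zero or positive. A positive limit point
is a profile, by Lemma~\ref{lem:noise}\,i) and \eqref{eq:layerdom}.

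\emph{Level $\lambda_0$.} The limit zero is excluded by \eqref{eq:layerdom}, so a
profile exists. The ratio of two profiles tends to $1$ at infinity. A supremum
larger than $1$ would thus be attained, and the argument of Lemma~\ref{lem:exist}
gives uniqueness.

\emph{The case $\kappa=1$.} A profile at level $1$ would satisfy
$\int w=\int k\tau(w)<\int w$, so none exists. Next,
$T_{\lambda_0}(\lambda_0-1)=(\lambda_0-1)k$. Comparison gives $w_0\le\lambda_0-1$,
and then $w_0\le(\lambda_0-1)k$. As $k<1$ on $[0,1)$, we get $b_1<0$.

\emph{The case $\kappa=2$.} Multiply $tu=Tu$ by $w/u$, where $w$ is positive and
continuous, and integrate. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
t\int w=\int P(w/u)\,\tau(Mu)\,d\nu\ge\int\frac{Mw}{1+Mu}\,d\nu,
\end{equation}
with equality for $w=u$. The same holds on the half-line. If $u$ and $w$ are
profiles at level $1$, they are integrable. Adding \eqref{eq:jensen} to its
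counterpart with $u$ and $w$ exchanged yields
\[
\int\frac{(Mw-Mu)^2}{(1+Mw)(1+Mu)}\le0 ,
\]
so that $Mu=Mw$ and $u=w$.

Suppose that $u_t(L-\cdot)\to0$ along a subsequence. Then \eqref{eq:jensen} implies
$\int_0^\infty w\ge\int_0^\infty Mw$ for every integrable $w>0$ with $\log w$
Lipschitz. Let $\varphi(y)=\int_0^\infty K(y-z)k(z)^{-1}dz-1$. This function
vanishes for $y\ge2$. Since $k'=K$ on $[0,1]$, we have $\varphi(0)=\log2-1\ne0$.
Take $w(y)=\exp(-\iota y+s\varphi(y))$, for which $Mw=w$ on $[3,\infty)$. Letting
$\iota\downarrow0$ gives $\int(e^{sP\varphi}-e^{s\varphi})\le0$ for all $s$. But
this expression vanishes at $s=0$ with derivative $\int\varphi^2>0$, a
contradiction. Hence $w_1$ exists and \eqref{eq:layercv} holds.

Finally, multiply $w_0=T_{\lambda_0}w_0$ by $\mathbf 1_{[0,Y]}/w_0$ and integrate:
\[
Y=\lambda_0\int P(\mathbf 1_{[0,Y]}/w_0)\,\tau(Mw_0).
\]
The contribution of $[Y-1,Y+1]$ tends to $1$ as $Y\to\infty$. By Jensen's
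inequality, that of $[0,Y-1]$ is at least $\lambda_0\int_0^{Y-1}\{1-\tau(Mw_0)\}$.
So the first integral in $b_2$ is nonnegative. The second one is positive.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:small}}
We proceed in three steps: a limit theorem at a deterministic threshold, an
expansion of the total weight, and the location of the random threshold. The last
two steps are carried out for all $\beta$.

\begin{prop}\label{prop:local}
Let $\beta\ge2/5$ and $t=1+\mu\eps$. For $x\in(a,1)$, the process
$\eps^{-1}u_t(x/h+\cdot/\delta)$ converges in law to $U_\mu$, with independent
limits at distinct points $x$. If $\mathcal K_n\subset[a+h/\delta,1-h/\delta]$ are
deterministic intervals, then
\begin{equation}\label{eq:lln}
\eps^{-1}\int_{\mathcal K_n}u_t(x/h)dx=|\mathcal K_n|\,m_\kappa(\mu)+o_\pr(1).
\end{equation}
\end{prop}

\begin{proof}
Here $r\le C\eps$ and $h/\delta\le n^{-c}$. Write $u=u_t$, $\chi=\chi_\eps$,
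$y_0=x/h$ and
\[
V_n(s)=\chi(y_0+s/\delta),\qquad v_n(s)=\log\{u(y_0+s/\delta)/\eps\}-V_n(s).
\]

\emph{The noise.} Let $B_n(s)=\delta^{-1}\eta((y_0,y_0+s/\delta])$, with the usual
sign convention for $s<0$. This is a local empirical process on a window of
probability tending to zero which contains of the order of $\delta^{-4}$
observations. It converges in law to $B$, with independent limits at distinct $x$.
Symmetrisation and L\'evy's maximal inequality give, for $\lambda>0$ and $j\ge1$,
\[
\esp\exp\Big(\lambda j^{-1/2}\sup_{0\le\pm s\le j}|B_n(s)|\Big)
\le4\exp\big\{Cj\delta^{-4}\big(\cosh(2\lambda\delta^2j^{-1/2})-1\big)\big\}
\le C_\lambda ,
\]
uniformly in $j$, $n$ and $y_0$. By Lemma~\ref{lem:noise}\,iii), uniformly in $s$,
\[
V_n=\Gamma'*B_n+o(1),\qquad AV_n'=\Gamma*B_n-B_n+o(1).
\]
Hence $(V_n,V_n')$ converges in law to $(V,V')$ locally uniformly. Moreover, for
$\ell=1/\delta$ the quantity $Q$ of Lemma~\ref{lem:apriori} is at most
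$1+C\sum_{j\ge1}e^{-cj}\sup_{|s|\le j}|B_n(s)|$. By Jensen's inequality, each of
its exponential moments is bounded. So \eqref{eq:up} gives
\begin{equation}\label{eq:moment}
\esp\big[(u(x/h)/\eps)^4\,\mathbf 1_{\Omega_n}\big]\le C,\qquad
a+h/\delta\le x\le1-h/\delta .
\end{equation}
By Skorokhod's theorem, we may assume that almost surely $\Omega_n$ holds for
large $n$ and $(V_n,V_n')\to(V,V')$ locally uniformly. We fix such an outcome and
a large $S$, and we denote by $C_S$ constants that depend on both. By
\eqref{eq:up}, $v_n\le C_S$ on $[-S-2,S+2]$.

\emph{The oscillation of $v_n$ on $[-S,S]$ is bounded.} Take $y_1$ with
$|y_1-y_0|\le S/\delta$. Let $\ell=\iota/\delta$ with $\iota\in(0,1)$, and
$\varphi(y)=N\log(1-(y-y_1)/\ell)$. Let $y$ minimise $\log u-\chi-\varphi$ on
$[y_1,y_1+\ell)$, and put $d=y_1+\ell-y$. Suppose that $y\ge y_1+2$. By
Lemma~\ref{lem:harnack}, $N/d=|\varphi'(y)|\le C$, with $C$ independent of $N$.
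For $N$ a large constant, $d\ge4$ and $y$ is a lower contact with
$\tilde\gamma=1$. Lemma~\ref{lem:contact}\,ii) gives
\[
C_S\eps\ge R\ge(cN^2-CN)d^{-2}-C_S\eps\ge\eps\iota^{-2}-C_S\eps,
\]
which fails for a small fixed $\iota$. Hence $y\le y_1+2$, and so
$\log u\ge\log u(y_1)-C_S$ on $[y_1,y_1+\ell/2]$. The same argument applies to
the left of $y_1$. Finitely many such steps prove the claim.

\emph{Squeezing.} Let $v$ solve \eqref{eq:ode} on $(-S,S)$. Suppose that $v_n-v$
attains its maximum at a point $s_n$ of a fixed compact subset. Apply
Lemma~\ref{lem:contact}\,iii) with $\varphi(y)=v(\delta(y-y_0))$. At $s_n$,
\[
R/\eps=\mu+e^{v_n+V}-V+o(1),\quad\mathcal D\varphi=\eps Av''+o(\eps),\quad
D(z)=\delta(v'+V')z+o(\delta).
\]
By \eqref{eq:ode}, $e^{v_n(s_n)}\le e^{v(s_n)}+o(1)$, so $v_n\le v+o(1)$ on
$(-S,S)$. In the same way, a minimum in a fixed compact subset gives
$v_n\ge v-o(1)$.

Take first $v=\overline v_{S,j}$ with $j>C_S+1$. If the maximum of $v_n-v$ is
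positive, it is attained away from $\pm S$. Take next $v=\underline v_S$. The
minimum of $v_n-v$ is attained away from $\pm S$, because $v_n$ has bounded
oscillation and $v\to-\infty$ at the ends. Therefore
\[
\underline v_S-o(1)\le v_n\le\overline v_{S,j}+o(1)\quad\text{on }(-S,S).
\]
Letting $j\to\infty$ and then $S\to\infty$ shows that $e^{v_n+V_n}\to U_\mu$
locally uniformly.

Finally, write the second moment on $\Omega_n$ of the error in \eqref{eq:lln} as a
double integral. Its integrand tends to zero at every pair $x\ne x'$, by
asymptotic independence and \eqref{eq:moment}, and it is bounded. This proves
\eqref{eq:lln}.
\end{proof}

The total weight also involves the region where $f>0$. For a small constant
$c_0>0$, put
\[
D_0=n^{c_0}\max(h^{2/(p+2)},r^{1/p}),\qquad d_0=D_0/h,\qquad
\mathcal Y=[\log^3n,\,y_a-d_0].
\]
We choose $c_0$ so small that
\begin{equation}\label{eq:D0}
D_0\le n^{-c},\qquad D_0^p\ge n^cr,\qquad d_0D_0^{p/2}\ge n^c,\qquad
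D_0^{p+1}=o(r).
\end{equation}
The next lemma is proved in Appendix~\ref{app:signal}.

\begin{lem}\label{lem:signal}
For $y_0\in\mathcal Y$, with $q_0=q(y_0)$ and $d=y_a-y_0$, we have $q_0\ge cD_0^p$ and
\[
|tu_t(y_0)-q_0-q_0\chi_{q_0}(y_0)|\le
C\big(d^{-2}\log^4n+\zeta^2q_0^{-1/2}+\zeta r\big).
\]
\end{lem}

\begin{prop}\label{prop:mass}
Fix $\mu\in\R$. If $\beta\ge2/5$, let $\Delta=\mu\eps$ and
$\bar u=\eps m_\kappa(\mu)$. If $\beta<2/5$, let $\Delta=\mu h$ and
$\bar u=h\max(-\mu,0)$. Then
\[
W(t):=h\int\tau(Mu_t)d\nu
=\frac{1-\theta}\theta-a\Delta+b_\kappa h+(1-a)\bar u+o_\pr(r).
\]
\end{prop}

\begin{proof}
Write $u=u_t$. Integrating the equations for $u$, $w_0$ and $w_1$ gives
\begin{align*}
W(t)&=h\int_0^Ltu+\mathbf 1_{\{\kappa=1\}}\,h\int(1-k)\tau(u)d\nu,\\
b_\kappa&=\int_0^\infty(w_0-\lambda_0+1)+\int_0^\infty w_1
+\mathbf 1_{\{\kappa=1\}}\,\lambda_0\int_0^1(1-k)\tau(w_0).
\end{align*}
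For $w_0$, integrate over $[0,Y]$ and let $Y\to\infty$; the boundary term at $Y$
vanishes in the limit because $K$ is even. We subtract from $W(t)$ the quantity
$h\int_0^{y_a}q=(1-\theta)/\theta-a\Delta$, and we examine four regions.

\emph{Within $\log^3n$ of $0$ or $L$.} By \eqref{eq:layercv} and
\eqref{eq:layerdom}, the contribution is $b_\kappa h+o(h)$.

\emph{The region $\mathcal Y$.} By \eqref{eq:D0}, the error term of
Lemma~\ref{lem:signal} contributes at most
$C(hd_0^{-1}\log^4n+\zeta^2D_0^{-p/2}+\zeta r)=o(r)$. The linear term contributes
$h\int H\,d\eta$, where $H(z)=\int_{\mathcal Y}q(y)G_{q(y)}(y-z)dy$ is
deterministic. The kernel $G_\rho$ decreases with $\rho$. Hence, where
$2^{-j-1}<q\le2^{-j}$, we have $qG_q\le2^{-j}G_{2^{-j-1}}$, a function of integral
$2$. Summing over $j$ gives $0\le H\le C\log n$, and so
$h\int H\,d\eta=O_\pr(n^{-1/2}\log n)=o_\pr(r)$.

\emph{Within $d_0$ of $y_a$.} Inequality~\eqref{eq:up} with $\ell=D_0^{-p/2}\le d_0$
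gives $u\le CD_0^p$. Also $|q|\le CD_0^p$. The contribution is
$O(D_0^{p+1})=o(r)$.

\emph{The region $[y_a+d_0,L-\log^3n]$.} Let $d$ be the distance from $y$ to
$\{y_a,L\}$. By \eqref{eq:up} with $\ell=\min(d,\zeta^{-2/3})$,
\begin{equation}\label{eq:null}
u(y)\le C(d^{-2}+\zeta^{4/3}+r)\le C(d^{-2}+r\log n).
\end{equation}
Let $\ell_1=1/\delta$ if $\beta\ge2/5$, and $\ell_1=h^{-1/2}\log n$ otherwise.
Since $h\ell_1\le n^{-c}$, the points with $d\le\ell_1$ contribute $o(r)$. If
$\beta\ge2/5$, the other points contribute $(1-a)\bar u+o_\pr(r)$ by
\eqref{eq:lln}. If $\beta<2/5$, then $\zeta\ell_1^{3/2}\to0$, and
Lemma~\ref{lem:apriori} with $\ell=\ell_1$ gives
\begin{equation}\label{eq:floor}
u(y)=h\max(-\mu,0)+o(h)\qquad\text{uniformly for }d\ge\ell_1 .
\end{equation}
This yields the same conclusion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:algo} and Theorem~\ref{thm:small}]
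The function $W(t)-t(1-\hat\theta_n)/\hat\theta_n$ is continuous and strictly
decreasing. Let $r'=\eps$ if $\beta\ge2/5$, and $r'=h$ otherwise. By
Proposition~\ref{prop:mass} and (B2), its value at $1+\mu r'$, divided by $r'$,
converges in probability to
\[
\begin{cases}
-\Theta\mu+c_\star b_\kappa+(1-a)m_\kappa(\mu)&\text{if }\beta\ge2/5,\\
-\Theta\mu+b_\kappa+(1-a)\max(-\mu,0)&\text{if }\beta<2/5.
\end{cases}
\]
Each limit decreases continuously and strictly from $+\infty$ to $-\infty$, so it
has a unique zero $\mu^\star$. With probability tending to one, there is thus a
threshold $\hat t$ such that $u_{\hat t}$ solves \eqref{eq:fix}. For each
$\iota>0$, Lemma~\ref{lem:exist} gives, with probability tending to one,
\begin{equation}\label{eq:sandwich}
u_{1+(\mu^\star+\iota)r'}\le u_{\hat t}\le u_{1+(\mu^\star-\iota)r'} .
\end{equation}

We now show that the algorithm converges to this fixed point, by the classical
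argument for concave maps \citep{Krause}. In terms of the normalised weights
$\pi$, the iteration reads $\pi\mapsto\Xi(\pi)/\sum_i\Xi_i(\pi)$, where
\[
\Xi_i(\pi)=\tau\Big(\frac{1-\hat\theta_n}{\hat\theta_n}\,
\mathcal M_i\sum_j\pi_j\tilde K_{j,h}\Big).
\]
On $\Omega_n$, the map $\Xi$ preserves positivity and order, and $\Xi_i(s\pi)/s$
decreases strictly in $s$. Distinct points of the open simplex satisfy
$\min\pi_i/\pi_i'<1<\max\pi_i/\pi_i'$. So one iteration strictly decreases
Hilbert's distance $\log\max(\pi_i/\pi_i')-\log\min(\pi_i/\pi_i')$. An orbit
therefore stays in a compact ball around the fixed point. The distance from a
limit point to the fixed point is unchanged by an iteration, so it is zero. This
proves Proposition~\ref{prop:algo}, with
\begin{equation}\label{eq:fhat}
\hat f_n(x)=\frac{\hat\theta_n}{1-\hat\theta_n}\,u_{\hat t}(x/h).
\end{equation}

Let $\beta\ge2/5$. The proof of Proposition~\ref{prop:local} applies jointly to
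both sides of \eqref{eq:sandwich}, with the same Brownian motions. Letting
$\iota\to0$ and using Proposition~\ref{prop:limit} gives the convergence in
Theorem~\ref{thm:small}. The uniform bound is the first inequality in
\eqref{eq:null}.
\end{proof}

\subsection{Other proofs}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
For \kerfdr, $b_1<0$ and $\Theta+1-a=1/\theta$, so $\mu^\star=\theta b_1$. Part i)
follows from \eqref{eq:floor}, \eqref{eq:sandwich} and \eqref{eq:fhat}.

For \msl, $\mu^\star=b_2/\Theta>0$. Fix $\mu>0$, and let $t=1+\mu h$ and
$c_\mu=\sqrt{2\mu}/\sigma$. Let $\chi=\chi_h$. By Lemma~\ref{lem:noise},
$\|\chi\|_\infty\to0$ and $\|\chi'\|_\infty^2=o(h)$. In view of
\eqref{eq:sandwich}, it suffices to show that
\[
H_n(x):=\sqrt h\,(\log u_t-\chi)(x/h)\to-c_\mu\min(x-a,1-x)
\quad\text{uniformly on }[a,1].
\]
Let $F$ be a fixed $C^2$ function and $\varphi(y)=h^{-1/2}F(hy)$. Consider a
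contact $y=x/h$ with $\tilde\gamma=1$ and $u_t(y)=o(h)$. Then $R=\mu h+o(h)$,
$\mathcal D\varphi=o(h)$ and $D(z)=\sqrt hF'(x)z+o(\sqrt h)$. By
Lemma~\ref{lem:contact}\,iii), $F'(x)^2\ge c_\mu^2-o(1)$ at an upper contact, and
$F'(x)^2\le c_\mu^2+o(1)$ at a lower one.

Suppose that $|F'|<c_\mu$ on $[a,1]$ and $F(a),F(1)>0$. Since $H_n\le o(1)$, a
positive maximum of $H_n-F$ would be attained at a point bounded away from $a$ and
$1$. There $u_t=o(h)$ by \eqref{eq:floor}, and we get a contradiction. Hence
$H_n\le F$ for large $n$. Such functions $F$ approximate the claimed limit
uniformly, which gives the upper bound.

Now take $a'\in(0,a)$, $c'>c_\mu$ and $\iota>0$. Let $F(x)$ be $-\iota-c'(x-a')$
or $-\iota-c'(1-x)$. By \eqref{eq:low} and \eqref{eq:layercv}, $u_t$ is bounded
away from zero within distance $2$ of $a'/h$ and of $L$. A negative minimum of
$H_n-F$ on $[a',1]$ would therefore be a lower contact, at which
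$u_t\le2e^{-\iota/\sqrt h}$. This is again a contradiction. Hence $H_n\ge F$ for
large $n$. Let $a'\to a$, $c'\to c_\mu$ and $\iota\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We have $\hat N=\theta nh\int_{\mathcal K/h}\tau(u_{\hat t})d\nu$. The logarithm of
the integrand is Lipschitz, and $u_{\hat t}\to0$ uniformly on $\mathcal K/h$. By
Lemma~\ref{lem:noise}\,i),
$\hat N=(1+o_\pr(1))\,\theta n\int_{\mathcal K}u_{\hat t}(x/h)dx$. We conclude by
\eqref{eq:lln} and \eqref{eq:sandwich} if $\beta\ge2/5$, and by
Theorem~\ref{thm:large} otherwise.
\end{proof}

\appendix
\section{Proofs of technical lemmas}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}
For a deterministic function $H$ and any $j>0$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\Big|\int H\,d\eta\Big|\le C_j(\zeta\|H\|_2+\zeta^2\|H\|_\infty)
\end{equation}
with probability at least $1-n^{-j}$. Part i) follows by a union bound over
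intervals with endpoints on a grid of mesh $n^{-1}$, since $\nu$ is a positive
measure.

By (A1), the Fourier transform of $K$ satisfies $|\hat K(\xi)|\le C/(1+\xi^2)$ and
$1-\hat K(\xi)^\kappa\ge c\min(\xi^2,1)$. Hence
$\hat G_\rho=\hat K/(\rho+1-\hat K^\kappa)$ is $O(1/(\rho+\xi^2))$, and
\[
\|G_\rho\|_2\le C\rho^{-3/4},\qquad\|G_\rho\|_\infty\le C\rho^{-1/2},\qquad
\|G_\rho'\|_2\le C\rho^{-1/4}.
\]
The identity $(1+\rho)G_\rho'=K'+K^{*\kappa}*G_\rho'$ then gives
$\|G_\rho'\|_\infty\le C\rho^{-1/4}$. Next,
\[
\hat G_\eps-\hat\Gamma_\eps=
\frac{(\hat K-1)(\eps+A\xi^2)+(A\xi^2-1+\hat K^\kappa)}
{(\eps+A\xi^2)(\eps+1-\hat K^\kappa)} .
\]
For $|\xi|\le1$ the numerator is $O(\eps\xi^2+\xi^4)$, and for $|\xi|\ge1$ both
transforms are $O(\xi^{-2})$. The difference is thus $O(1/(1+\xi^2))$. So
$G_\eps-\Gamma_\eps$ and its derivative are $O(1)$ in $\mathbb L_2$, and they are
$O(\delta^{-1/2})$ in $\mathbb L_\infty$.

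Now \eqref{eq:bern} gives ii) and iii) at each fixed $(y,\rho)$. Each of the four
kernels is the sum of two terms. The first is supported in $[-1,1]$, has total
variation $O(1)$, and accounts for $K'$ and for the jump of $\Gamma_\eps'$ at $0$.
By i), its contribution is uniformly $O(\zeta)$. The second is $n^C$-Lipschitz in
$(y,\rho)$, and a union bound over a grid of polynomial size applies.\qed

\subsection{Proof of Lemma~\ref{lem:harnack}}\label{app:harnack}
Since $\tau\le1$, we have $u\le C$, and hence $cMu\le\tau(Mu)\le Mu$. Let
$\sigma_1=1-\int_0^1(1-z)K(z)dz$, so that $P(|\cdot-z|)(z)\le\sigma_1$ for all $z$.
Fix $\sigma_1<\sigma_2<\sigma_3<1$.

Let $y\in[0,L]$. Some interval of length $1-\sigma_3$, centred at a point
$z_0\in[0,L]$ with $|z_0-y|\le1$, has mass at least $cTu(y)$ under the measure
$\tau(Mu)\nu$. The kernel is bounded below on compact subsets of $(-1,1)$, so
\begin{equation}\label{eq:seed}
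u(y')\ge cu(y)\qquad\text{for }|y'-z_0|\le\sigma_3 .
\end{equation}
Let $y'$ minimise $\log u+N|\cdot-z_0|$ on $[0,L]$, and suppose that
$|y'-z_0|>\sigma_3$. Take $z$ between $y'$ and $z_0$ with
$\sigma_2\le|z-y'|\le\sigma_3$. For all $s\in[0,L]$,
\[
\log u(s)\ge\log u(y')+N(|y'-z|-|s-z|).
\]
Hence $Mu(z)\ge e^{N(\sigma_2-\sigma_1)}u(y')$, for both values of $\kappa$. These
points $z$ have $\nu$-mass at least $c$, so
$tu(y')\ge ce^{N(\sigma_2-\sigma_1)}u(y')$. This is false for a large constant $N$.
Thus \eqref{eq:seed} applies to $y'$, and $u(s)\ge cu(y)e^{-N|s-z_0|}$ for all $s$.

Since $y$ was arbitrary, the values of $u$ at points within distance $2$ are
comparable. Differentiating the equation gives
$|u'(y)|\le C\sup_{|s-y|\le2}u(s)\le Cu(y)$ almost everywhere.\qed

\subsection{Proof of Lemma~\ref{lem:apriori}}\label{app:apriori}
Let $N\ge2$ be a large constant. As $u$ and $q$ are bounded, both inequalities are
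trivial for $\ell<N$. Assume $\ell\ge N$, and put $s=(y-y_0)/\ell$ and
$\psi(y)=-N\log(1-s^2)$.

Let $y$ be a maximum point of $\log u-\chi-\psi$, or a minimum point of
$\log u-\chi+\psi$, in the interior of $I$. Put $d=\ell(1-|s|)$. By
Lemma~\ref{lem:harnack}, $|\psi'(y)|\le C$. If $|s|\ge1/2$, then
$|\psi'(y)|\ge2N/(3d)$; otherwise $d\ge N/2$. In both cases $N/d\le C$, with $C$
independent of $N$. For large $N$ we thus have $d\ge4$, and on $[y-2,y+2]$,
\[
|\psi'|\le2N/d\le C,\qquad|\psi''|\le8N/d^2 .
\]
So Lemma~\ref{lem:contact} applies, with constants independent of $N$.

At the maximum point, part i) with $\tilde\gamma=\sup_I\gamma$ gives
\[
tu(y)\le\sup\nolimits_Iq+C\{N^2d^{-2}+(1+Q^2)\ell^{-2}+\zeta r\},
\]
where we used $\zeta^2\le\ell^{-2}$. Moreover, $u(y_0)\le e^{2Q}(1-s^2)^Nu(y)$ and
$(1-s^2)^Nd^{-2}\le4\ell^{-2}$. This proves \eqref{eq:up}.

Now let $\ell\le\zeta^{-2/3}$, so that $Q\le C$. At the minimum point,
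$u(y_0)\ge e^{-2Q}e^{\psi(y)}u(y)$. It suffices to show that
$R\ge-C\ell^{-2}-C\zeta r$ for $\tilde\gamma=\inf_I\gamma$. If $|s|\ge1/2$ and
$u(y)\le u_*$, this follows from part ii), because
$c\psi'(y)^2\ge C\|\psi''\|$ for large $N$. This fixes $N$. In the remaining cases,
either $|s|<1/2$ or $e^{\psi(y)}\le C/u_*$. Then $d\ge c\ell$, and part i)
applies.\qed

\subsection{Proof of Lemma~\ref{lem:signal}}\label{app:signal}
Write $u=u_t$, $\chi=\chi_{q_0}$, $\ell=q_0^{-1/2}\log^2n$ and
$I=[y_0-\ell,y_0+\ell]$. Let $\mathcal E$ be the expression in parentheses in the
statement. By (B1) and \eqref{eq:D0}, $q_0\asymp(hd)^p\ge D_0^p$, and
$\ell\le n^{-c}\min(d,1/\delta)$. The interval $[y_0-2\ell,y_0+2\ell]$ lies in
$[0,y_a)$, and on it
\[
q=(1+o(1))q_0,\qquad|q'|\le Cq_0/d,\qquad|q''|\le Cq_0/d^2 .
\]
By Lemmas~\ref{lem:noise} and~\ref{lem:apriori}, $\chi$ and
$v:=\log(tu/q)-\chi$ tend to zero uniformly on $I$. On $I$ we also have
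$|q-q_0|\le C\sqrt{q_0}\,d^{-1}\log^2n$, whence
\begin{equation}\label{eq:small}
q_0\chi^2+\chi'^2+|q-q_0||\chi|\le C\mathcal E .
\end{equation}
For a small constant $\iota>0$, let
\[
\psi(y)=\frac{\cosh(\iota\sqrt{q_0}\,(y-y_0))}{\cosh(\iota\sqrt{q_0}\,(\ell-2))}.
\]
Then $\psi(y_0)\le n^{-10}$, $\psi\le C$ on $I$, and $\psi\ge1$ within distance $2$
of the ends of $I$.

Suppose that $v-\psi$ has a positive maximum on $I$, at $y$. Then $y$ is an upper
contact for $\varphi=\log q+\psi$ and $\tilde\gamma=\gamma$, and $0<\psi(y)<v(y)$.
Lemma~\ref{lem:contact}\,i) gives $R\le C\mathcal E+C\iota^2q_0v(y)$. On the other
hand, by \eqref{eq:small},
\[
R=q(y)\big(e^{\chi(y)+v(y)}-1\big)-q_0\chi(y)\ge\tfrac12q_0v(y)-C\mathcal E .
\]
For small $\iota$, this yields $q_0v(y)\le C\mathcal E$. In all cases, therefore,
$q_0v(y_0)\le C\mathcal E+q_0\psi(y_0)\le C\mathcal E$. The same argument at a
negative minimum of $v+\psi$ gives $q_0v(y_0)\ge-C\mathcal E$. We conclude by
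expanding $tu(y_0)=q_0e^{\chi(y_0)+v(y_0)}$ and using \eqref{eq:small}.\qed

\end{document}
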